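# A Short Proof of the Regret Bound for Clustering of Bandits with Corrupted Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system learns faster when it pools the feedback of similar users, but pooling also spreads the effect of corrupted feedback. Wang, Xie, Yu, Li and Lui (NeurIPS 2023) designed the algorithm RCLUB-WCU for this situation, and their main theorem bounds its regret. We give a short proof of this bound from one high-probability event and one scalar recursion. The proof avoids an invalid step in the original argument, and it shows that two terms of the bound can be dropped. We read the theorem as its original proof does: edges are deleted by comparison with a sum of confidence radii, and the corruption level satisfies $C\ge\sqrt d$. For smaller $C$ we prove the bound with $\sqrt d$ in place of $C$. Examples show that the stated bound fails for the deletion threshold printed in the original pseudocode, and also as $C\to0$.

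## 1 Introduction

Online services interact with many users whose tastes fall into a few unknown groups, and some of these users report false feedback. Wang et al. [10] model this as the LOCUD problem. Their algorithm RCLUB-WCU learns the groups by deleting edges from a graph, and limits the influence of corruption by down-weighting uncertain samples. In the notation of Section 3, their main result [10, Theorem 3] is

$$
R(T)\le O\Big(\Big(\frac{C\sqrt d}{\gamma^2\tilde\lambda_x}+\frac1{\tilde\lambda_x^2}\Big)u\log T\Big)+O\big(d\sqrt{mT}\log T\big)+O\big(mCd\log^{1.5}T\big). \tag{1}
$$

The existing proof has two drawbacks. First, it has many parts. It derives a confidence bound for users and again for clusters. It then imports three lemmas from [7] to pass from rounds to visit counts, from visit counts to eigenvalues, and from an implicit inequality to a clustering time.

Second, one step is invalid. For down-weighted rounds, Appendix C of [10] substitutes the definition of the weight as though it used the Gram matrix of the *cluster*, whereas the algorithm uses that of the *user*. With the correct matrix, the same calculation gives $u$ instead of $m$ in the last term of (1).

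We address both drawbacks as follows.

**One recursion.** We cut time into equal blocks, in each of which every user collects a fixed amount of information in every direction. No visits are counted. The largest confidence radius then obeys a scalar recursion, from which the clustering time can be read off.

**Down-weighted rounds.** The same recursion shows that the radii decay like $1/t$ for as long as down-weighting occurs. A reward gap $g$ can therefore cause mistakes in down-weighted rounds only for a time proportional to $1/g$, so its total cost does not depend on $g$.

Our contributions are the following.

- We prove (1) using two standard inequalities, self-normalized concentration and Golden–Thompson. No lemma from the literature on clustering of bandits is assumed.
- We show that the terms $u\log T/\tilde\lambda_x^2$ and $mCd\log^{1.5}T$ are unnecessary.
- We show that the printed deletion threshold must be corrected, and that some lower bound on $C$ is needed in (1).

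## 2 Related Work

Our proof draws on work on robust linear bandits and on clustering of bandits.

The work [1] proves the self-normalized inequality and gives the standard analysis of optimistic linear bandits through the elliptical potential. The paper [6] introduces the weights used here, for a single user. The proof of Lemma 1(a), the split of rounds by weight, and the estimate (11) follow [6]. Charging a gap for the time during which it can cause mistakes is the usual idea behind gap-dependent bounds [3].

The work [5] introduces graph-based clustering of bandits. The deletion test with two radii comes from there, as does the comparison of the chosen arm with the least informative arm on offer. The papers [9, 10] refine this comparison to obtain the constant $\tilde\lambda_x$, and we repeat their calculation in (7). The paper [8] uses a matrix Chernoff bound to obtain clustering times with no inverse-square eigenvalue term, for different algorithms and without corruption. It also points out that $\tilde\lambda_x$ decays exponentially in the number of arms. Our trace-exponential argument is that of [2].

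The results of [10] are also presented in the thesis [11]. We know of no different proof of (1). To our knowledge, the recursion (8) and its use for down-weighted rounds are new.

## 3 Problem Setup

We use the model of [10]. Write $\|x\|_M=\sqrt{x^\top Mx}$ and $[K]=\{1,\dots,K\}$. There are $u$ users, partitioned into $m$ unknown clusters. User $i$ has an unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|_2\le1$, shared by all users of its cluster.

The horizon is $T\ge2$. In round $t$, a user $i_t$ arrives with arms $x_{t,a}$, $a\in\mathcal A_t$, where $\emptyset\ne\mathcal A_t\subseteq[K]$. The agent chooses one of them, denoted $x_t$, and observes

$$
r_t=x_t^\top\theta_{i_t}+\eta_t+c_t .
$$

The noise $\eta_t$ is 1-sub-Gaussian conditionally on everything that precedes it. The corruptions may be adaptive, and satisfy $\sum_t|c_t|\le C$ for a known $C>0$.

**Assumption 1 (Cluster gap).** If $i$ and $\ell$ lie in different clusters, then $\|\theta_i-\theta_\ell\|_2\ge\gamma>0$. This forces $\gamma\le2$ when $m\ge2$, and we set $\gamma=2$ when $m=1$.

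**Assumption 2 (Uniform arrivals).** The user $i_t$ is uniformly distributed and independent of the past.

**Assumption 3 (Item regularity).** The vectors $x_{t,1},\dots,x_{t,K}$ are i.i.d. from a fixed law $\rho$ on the unit ball, independently of $i_t$ and the past. For $x\sim\rho$, the matrix $\mathbb E[xx^\top]$ has smallest eigenvalue $\lambda_x>0$. For each unit vector $z$, the variable $Y=(z^\top x)^2$ is $\sigma^2$-sub-Gaussian about its mean. We use only that $\operatorname{Var}Y\le\sigma^2$ and $\mathbb P(Y<\mathbb EY-s)\le e^{-s^2/(2\sigma^2)}$ for $s\ge0$.

Define

$$
\tilde\lambda_x=\int_0^{\lambda_x}\Big(1-e^{-(\lambda_x-s)^2/(2\sigma^2)}\Big)^K ds\ \le\ \lambda_x\ \le\ \frac1d .
$$

The regret of round $t$ is $\Delta_t=\max_{a\in\mathcal A_t}(x_{t,a}-x_t)^\top\theta_{i_t}\in[0,2]$, and $R(T)=\mathbb E\sum_{t\le T}\Delta_t$.

As in (1), the regularization parameter $\lambda>0$ is treated as a constant. The symbols $O(\cdot)$ and $\lesssim$ hide factors that depend on $\lambda$ only.

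## 4 Algorithm

We recall RCLUB-WCU with the parameters chosen in [10]:

$$
\alpha=\frac{\sqrt d+\sqrt\lambda}{C},\qquad D=d\log\Big(1+\frac T{\lambda d}\Big),\qquad \beta=\sqrt\lambda+\sqrt{2\log T+D}+\alpha C .
$$

Note that $D+2\log T+d\le\beta^2\lesssim d\log T$.

**Estimates.** For a set $S$ of users, let

$$
M_{S,t}=\lambda I+\sum_{s\le t,\ i_s\in S}w_sx_sx_s^\top,\qquad \hat\theta_{S,t}=M_{S,t}^{-1}\sum_{s\le t,\ i_s\in S}w_sr_sx_s .
$$

We write $i$ for $\{i\}$. The *radius* of user $i$ is $\varepsilon_{i,t}=\beta/\sqrt{\lambda_{\min}(M_{i,t})}$.

**Recommendation.** The algorithm keeps a graph on the users, initially complete. In round $t$ it finds the connected component $V_t$ of $i_t$, and plays an available arm maximizing the index

$$
x^\top\hat\theta_{V_t,t-1}+\beta\|x\|_{M_{V_t,t-1}^{-1}} . \tag{2}
$$

**Weights.** Before the reward is drawn, the sample receives a weight satisfying

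$$
\min\Big\{1,\ \alpha\big/\|x_t\|_{M_{i_t,t-1}^{-1}}\Big\}\ \le\ w_t\ \le\ \min\Big\{1,\ \alpha\big/\|x_t\|_{M_{i_t,t}^{-1}}\Big\}. \tag{3}
$$

The upper end is the formula in the text and appendix of [10]. The lower end is the rule of [6], and is how we read the index $t-1$ in the pseudocode of [10]. Our proof covers both.

**Graph update.** After observing $r_t$, the algorithm deletes every edge $(i_t,\ell)$ with

$$
\|\hat\theta_{i_t,t}-\hat\theta_{\ell,t}\|_2>\varepsilon_{i_t,t}+\varepsilon_{\ell,t}. \tag{4}
$$

The proof in [10, Appendix A] likewise treats the threshold as a sum of two confidence radii, and our radius has the form of the first inequality there. The pseudocode of [10] prints a different threshold,

$$
\alpha_1\big(f(T_{i_t,t})+f(T_{\ell,t})+\alpha C\big),\qquad f(N)=\sqrt{\frac{1+\log(1+N)}{1+N}}, \tag{5}
$$

where $T_{i,t}$ counts the visits of user $i$ and $\alpha_1>0$ is unspecified. This threshold does not tend to zero. Proposition 4 shows that no choice of $\alpha_1$ gives (1).

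## 5 Theoretical Analysis

This section states the results. The proofs are in the Appendix. Set

$$
n=\Big\lceil\frac{4u\beta^2}{\tilde\lambda_x}\Big\rceil,\qquad k_0=\Big\lceil\frac{16}{\gamma^2\min\{1,\alpha\sqrt\lambda\}}\Big\rceil,\qquad T_0=k_0n .
$$

A *block* is a set of rounds $\{kn+1,\dots,(k+1)n\}\subseteq[T]$, where $k\ge0$ is an integer. The first lemma contains all the concentration we need.

**Lemma 1.** With probability at least $1-3u/T$, the following event $\mathcal E$ holds.

- (a) If $S$ is a single user or a true cluster, with preference vector $\theta$, then $\|\hat\theta_{S,t}-\theta\|_{M_{S,t}}\le\beta$ for all $t\le T$.
- (b) For every user $i$ and block $B$, we have $\sum_{t\in B,\ i_t=i}x_tx_t^\top\succeq\beta^2I$.

The second lemma is deterministic.

**Lemma 2.** On $\mathcal E$, every round $t$ with $T_0<t\le T$ satisfies the following.

- (a) $V_t$ is the true cluster of $i_t$.
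- (b) If $w_t<1$, then $\varepsilon_{i_t,t-1}\le\dfrac{3n}{\alpha\beta(t-T_0)}$.

These two lemmas give the regret bound.

**Theorem 3 (Regret of RCLUB-WCU).** Under Assumptions 1–3, for every $C>0$, the algorithm (2)–(4) satisfies

$$
R(T)\le O\Big(\frac{C\sqrt d+d}{\gamma^2\tilde\lambda_x}\,u\log T\Big)+O\big(d\sqrt{mT}\log T\big).
$$

In particular, (1) holds whenever $C\ge\sqrt d$.

**Discussion and Comparison.** The proof in [10, Appendix A] assumes $\alpha\sqrt\lambda<1$, that is, $C>\sqrt{\lambda d}+\lambda$. Throughout this range $d\lesssim C\sqrt d$. Theorem 3 therefore gives (1) there, with the same logarithmic factors, and without the terms $u\log T/\tilde\lambda_x^2$ and $mCd\log^{1.5}T$.

Lemma 1(a) replaces the two confidence calculations of [10]. Lemma 1(b) and the recursion replace the three imported lemmas and the system of inequalities for the clustering time. One potential inequality serves both kinds of rounds, with no auxiliary Gram matrices.

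The only part of our proof with no counterpart in [10] is Lemma 2(b) and its use in Appendix C, which take the place of the invalid step. This part is needed only when $\beta\tilde\lambda_x>1$, which requires $\log T\gtrsim d$.

The next statement explains why the theorem of [10] cannot be taken literally.

**Proposition 4.** The bound (1) is false in each of the following cases.

- (a) The threshold is (5), even if $\alpha_1$ may depend on $T,u,m,d,K,C,\gamma$ and $\rho$.
- (b) The threshold is (4), and $C$ is allowed to tend to zero.

## 6 Conclusion

The regret bound of RCLUB-WCU follows from a recursion for the largest confidence radius over blocks of time. The recursion gives the clustering time and controls the down-weighted rounds, whose total cost is at most a constant times that time. The lower bound and the detection guarantee of [10] are separate results, which we have not revisited.

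## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Transactions on Information Theory*, 48(3), 2002.

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] C. Gentile, S. Li, and G. Zappella. Online clustering of bandits. *ICML*, 2014.

[6] J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

[7] S. Li and S. Zhang. Online clustering of contextual cascading bandits. *AAAI*, 2018.

[8] Z. Li, M. Liu, X. Dai, and J. C. S. Lui. Demystifying online clustering of bandits: Enhanced exploration under stochastic and smoothed adversarial contexts. *ICLR*, 2025. arXiv:2501.00891.

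[9] Z. Wang, J. Xie, X. Liu, S. Li, and J. C. S. Lui. Online clustering of bandits with misspecified user models. *NeurIPS*, 2023.

[10] Z. Wang, J. Xie, T. Yu, S. Li, and J. C. S. Lui. Online corrupted user detection and regret minimization. *NeurIPS*, 2023. arXiv:2310.04768.

[11] Z. Wang. *Towards More Efficient, Robust, Instance-adaptive, and Generalizable Sequential Decision Making*. PhD thesis, 2025. arXiv:2504.09192.

# Appendix

## A Proof of Lemma 1

We use two published inequalities.

*Self-normalized concentration* [1, Theorem 1]. Let $(\mathcal F_t)$ be a filtration. Let $y_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, and let $\xi_t$ be $\mathcal F_t$-measurable and 1-sub-Gaussian given $\mathcal F_{t-1}$. Put $M_t=\lambda I+\sum_{s\le t}y_sy_s^\top$. Then, with probability at least $1-\delta$, for all $t$,

$$
\Big\|\sum_{s\le t}\xi_sy_s\Big\|_{M_t^{-1}}^2\le2\log(1/\delta)+\log\det(M_t/\lambda).
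$$

*Golden–Thompson* [4, Section IX.3]. Symmetric matrices $P,Q$ satisfy $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$.

**Part (a).** For $t\le T$ we have $\operatorname{tr}M_{S,t}\le\lambda d+T$, so the AM–GM inequality gives

$$
\log\det(M_{S,t}/\lambda)\le D. \tag{6}
$$

With sums over the rounds $s\le t$ such that $i_s\in S$,

$$
M_{S,t}(\hat\theta_{S,t}-\theta)=-\lambda\theta+\sum w_s\eta_sx_s+\sum w_sc_sx_s .
$$

We bound the three terms in the norm $\|\cdot\|_{M_{S,t}^{-1}}$.

- The first is at most $\sqrt\lambda$.
- The second is at most $\sqrt{2\log T+D}$ for all $t\le T$, except with probability $1/T$. This is the self-normalized inequality with $y_s=\mathbb 1\{i_s\in S\}\sqrt{w_s}\,x_s$ and $\xi_s=\sqrt{w_s}\,\eta_s$.
- The third is at most $\alpha C$, since $M_{S,t}\succeq M_{i_s,s}$ and (3) give $w_s\|x_s\|_{M_{S,t}^{-1}}\le\alpha$.

These bounds add up to $\beta$. There are at most $2u$ sets $S$, so (a) fails with probability at most $2u/T$.

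**Part (b).** Fix $i$ and let $X_t=\mathbb 1\{i_t=i\}x_tx_t^\top$. Write $\mathbb E_t$ for expectation given the rounds before $t$. For a unit vector $z$, we have $(z^\top x_t)^2\ge\min_{a\in[K]}(z^\top x_{t,a})^2$. Assumptions 2 and 3 then give

$$
z^\top\mathbb E_t[X_t]\,z\ \ge\ \frac1u\int_0^\infty\mathbb P_{x\sim\rho}\big((z^\top x)^2\ge s\big)^K\,ds\ \ge\ \frac{\tilde\lambda_x}u . \tag{7}
$$

Since $0\preceq X_t\preceq I$, we have $e^{-X_t}\preceq I-X_t/2$, and hence $\mathbb E_t\,e^{-X_t}\preceq e^{-\tilde\lambda_x/(2u)}I$. Let $Z=\sum_{t\in B}X_t$. Applying Golden–Thompson once for each round of $B$, starting with the last, gives

$$
\mathbb E\operatorname{tr}e^{-Z}\le d\,e^{-n\tilde\lambda_x/(2u)}\le d\,e^{-2\beta^2}.
$$

By Markov's inequality, $\mathbb P(\lambda_{\min}(Z)<\beta^2)\le de^{-\beta^2}\le T^{-2}$. There are at most $uT$ pairs $(i,B)$, so (b) fails with probability at most $u/T$. ∎

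## B Proof of Lemma 2

We may assume $T_0<T$. For $kn\le T$, let $q_k=1/\max_i\varepsilon_{i,kn}$. This sequence is nondecreasing, and $\beta q_0=\sqrt\lambda$.

From time $kn$ on, every user's matrix is at least $\beta^2q_k^2I$. By (3), all later weights are therefore at least $\min\{1,\alpha\beta q_k\}$. Lemma 1(b) gives, for $(k+1)n\le T$,

$$
q_{k+1}^2\ \ge\ q_k^2+\min\{1,\alpha\beta q_k\}. \tag{8}
$$

**Part (a).** Each increment in (8) is at least $\min\{1,\alpha\sqrt\lambda\}$, so $q_{k_0}>4/\gamma$. Thus all radii are below $\gamma/4$ at time $T_0$.

Lemma 1(a) gives $\|\hat\theta_{i,s}-\theta_i\|_2\le\varepsilon_{i,s}$ for all $i$ and $s$. Hence (4) never deletes an edge inside a true cluster.

Now take two users from different clusters, and consider the last round up to $T_0$ in which either is served. This round exists by Lemma 1(b). At its end, both radii already have their values at $T_0$. The threshold is then below $\gamma/2$, while the two estimates are more than $\gamma/2$ apart. So the edge is deleted if it is still present.

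**Part (b).** Choose $k\ge k_0$ with $kn<t\le(k+1)n$. Since $w_t<1$, we have $\alpha\beta q_j<1$ for all $j\le k$. Since $q_{k_0}>2$, it follows that $\alpha\beta<1<q_j$ for $k_0\le j\le k$. Therefore, for $k_0\le j<k$, (8) gives

$$
q_{j+1}^2\ge q_j^2+\alpha\beta q_j\ge(q_j+\alpha\beta/3)^2 .
$$

Starting from $q_{k_0}>\alpha\beta/3$, we obtain

$$
\frac1{\varepsilon_{i_t,t-1}}\ge q_k\ge(k-k_0+1)\frac{\alpha\beta}3\ge\frac{\alpha\beta(t-T_0)}{3n}.
$$

∎

## C Proof of Theorem 3

The failure of $\mathcal E$ and the first $T_0$ rounds together cost at most $6u+2T_0$. On $\mathcal E$, for $t>T_0$, Lemmas 1(a) and 2(a) show that the index (2) of any arm $x$ exceeds its mean reward by an amount between $0$ and $2\beta\|x\|_{M_{V_t,t-1}^{-1}}$. Since $x_t$ maximizes the index,

$$
\Delta_t\le2\beta\|x_t\|_{M_{V_t,t-1}^{-1}}\le2\beta\|x_t\|_{M_{i_t,t-1}^{-1}}\le2\varepsilon_{i_t,t-1}. \tag{9}
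$$

For any set $S$, a round with $i_t\in S$ multiplies $\det M_{S,t-1}$ by $1+y$, where $y=w_t\|x_t\|^2_{M_{S,t-1}^{-1}}\le1/\lambda$. Using $y\le(1+y)\log(1+y)$ and (6), we get

$$
\sum_{t\le T,\ i_t\in S}w_t\|x_t\|_{M_{S,t-1}^{-1}}^2\le(1+1/\lambda)D. \tag{10}
$$

**Rounds with $w_t=1$.** Apply (10) to each of the $m$ true clusters. By (9) and Cauchy–Schwarz, on $\mathcal E$ the rounds $t>T_0$ with $w_t=1$ cost at most

$$
2\beta\sqrt{(1+1/\lambda)mDT}\lesssim d\sqrt{mT}\log T .
$$

**Rounds with $w_t<1$.** Let $W=\mathbb E\big[\mathbb 1_{\mathcal E}\sum_{T_0<t\le T,\ w_t<1}\Delta_t\big]$. We show that $W\lesssim n/\alpha$.

If $w_t<1$, then (3) gives $w_t\|x_t\|_{M_{i_t,t-1}^{-1}}\ge\alpha$. By (9), $\Delta_t\le(2\beta/\alpha)\,w_t\|x_t\|^2_{M_{i_t,t-1}^{-1}}$. Apply (10) to each of the $u$ users. Since $uD\le u\beta^2\le n\tilde\lambda_x$,

$$
W\lesssim\frac{u\beta D}\alpha\le\frac n\alpha\,\beta\tilde\lambda_x . \tag{11}
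$$

This suffices if $\beta\tilde\lambda_x\le1$.

Suppose instead that $\beta\tilde\lambda_x>1$, and put $H=6n/(\alpha\beta)$. It is now enough to prove $W\lesssim H/\tilde\lambda_x$. By (9) and Lemma 2(b), every round counted in $W$ has $\Delta_t\le2\varepsilon_{i_t,t-1}\le H/(t-T_0)$. If nonnegative random variables $g_t$ all have the same law as $g$, then

$$
\sum_{T_0<t\le T}\mathbb E\Big[g_t\,\mathbb 1\Big\{g_t\le\frac H{t-T_0}\Big\}\Big]\le\mathbb E\big[g\cdot\#\{s\in[T]:sg\le H\}\big]\le H. \tag{12}
$$

*The case $d=1$.* The index (2) is continuous and piecewise linear in $x$. Both of its slopes lie within $2\varepsilon_{i_t,t-1}$ of $\theta_{i_t}$. If $|\theta_{i_t}|>H/(t-T_0)$, both slopes therefore have the sign of $\theta_{i_t}$, and $\Delta_t=0$. Otherwise $\Delta_t\le2|\theta_{i_t}|$. Applying (12) with $g_t=|\theta_{i_t}|$ gives $W\le2H\le2H/\tilde\lambda_x$.

*The case $d\ge2$.* A nonzero $\Delta_t$ equals $|(x_{t,a}-x_{t,b})^\top\theta_{i_t}|$ for some $a,b\in[K]$. For each fixed pair $(a,b)$, the law of this variable does not depend on $t$. Summing (12) over the pairs gives $W\le K^2H$.

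It remains to check that $K^2\lesssim1/\tilde\lambda_x$. For $x\sim\rho$, let $N$ be the upper-left $2\times2$ block of $\mathbb E[xx^\top]-xx^\top$. Testing $N$ on a unit vector orthogonal to $(x^{(1)},x^{(2)})$ shows that its Frobenius norm is always at least $\lambda_x$.

On the other hand, each entry of $N$ has second moment at most $\sigma^2$. For diagonal entries this is Assumption 3. For the others, use $x^{(1)}x^{(2)}=\frac12\big[(z_+^\top x)^2-(z_-^\top x)^2\big]$ with $z_\pm=(e_1\pm e_2)/\sqrt2$. Hence $\lambda_x^2\le4\sigma^2$, and the definition of $\tilde\lambda_x$ gives $\tilde\lambda_x\le(1-e^{-2})^K\lesssim K^{-2}$.

**Total.** Since $\gamma\le2$, we have $k_0\gtrsim1/\alpha$, so $W\lesssim n/\alpha\lesssim T_0$. Also $u\le T_0$. Thus $R(T)\lesssim T_0+d\sqrt{mT}\log T$, where

$$
T_0=k_0n\lesssim\frac{1+C/\sqrt d}{\gamma^2}\cdot\frac{ud\log T}{\tilde\lambda_x}=\frac{C\sqrt d+d}{\gamma^2\tilde\lambda_x}\,u\log T .
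$$

∎

## D Proof of Proposition 4

This section is not used in the proof of Theorem 3.

Take $d=\lambda=\sigma=1$, two clusters of equal size, two arms per round, and $\rho$ uniform on $\{-1,1\}$. Let $C\le2$ and let all $c_t$ be zero. Then $\tilde\lambda_x$ is an absolute constant, $\alpha C=2$, and all weights equal 1. Both arms receive the same bonus, so the algorithm plays the sign of $\hat\theta_{V_t,t-1}$ whenever it can. Ties are broken by arm number.

In the *noiseless instance*, the preferences are $\pm\gamma/2$ and $\eta_t=0$. Any two estimates then differ by less than $\gamma$. If a round starts with the complete graph, the chosen arm does not depend on the user, and the conditional expected regret of that round is $\gamma/4$.

**Part (a).** Let $C=2$, $\gamma=T^{-1/10}$ and $u=2\lceil T^{1/20}\rceil$, with $T\to\infty$. The right side of (1) is $O(\sqrt T\log T)$. Since $0\le f\le1$, the threshold (5) lies in $[2\alpha_1,4\alpha_1]$.

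If $\alpha_1\ge\gamma$, no edge is ever deleted in the noiseless instance, so $R(T)=T^{9/10}/4$.

If $\alpha_1<\gamma$, take preferences $\theta=\sqrt{u/T}$ and $\theta-\gamma$, with independent standard normal noise. After a user's first visit, its estimate is conditionally normal with variance $1/4$, and so has density below 1. The user keeps an edge with probability at most $8u\gamma=o(1)$.

Fix $t\in[T/4,T/2]$. By Chebyshev's inequality, with probability $1/2-o(1)$ the user $i_t$ has preference $\theta$ and between $1$ and $T/u$ earlier visits. Given such arrivals, the products $x_sr_s$ from these visits are i.i.d. normal with mean $\theta$ and variance 1. Their sum is negative with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function.

Hence, with probability at least $\Phi(-1)/4-o(1)$, the user has preference $\theta$, is isolated, has a negative estimate, and is offered both signs. In that case $\Delta_t=2\theta$. So $R(T)=\Omega(\theta T)=\Omega(T^{21/40})$.

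**Part (b).** Use the noiseless instance with $T=u^2$ and $C=\gamma^2=1/u$, where $u$ is even and tends to infinity. The right side of (1) is again $O(\sqrt T\log T)$.

A deletion under (4) requires a radius below $\gamma$. Since $\beta\ge3$, some user must then have at least $9u$ visits. Each user's total number of visits has mean $u$ and variance at most $u$. By Chebyshev's inequality and a union bound, the graph stays complete with probability at least $63/64$. Therefore $R(T)=\Omega(\gamma T)=\Omega(T^{3/4})$. ∎
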